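\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\def\X{\mathbb{X}}
\def\A{\mathbb{A}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\C{\mathcal{C}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\as}[1]{{\rm(}$\mathbf{#1}${\rm)}}

\title{Convex Average-Cost Markov Decision Processes on Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study average-cost Markov Decision Processes (MDPs) with weakly continuous transition probabilities and inf-compact costs, whose state space is a finite union of polyhedra and whose optimality operator preserves convexity. A Lyapunov condition is imposed if the state space is unbounded. No irreducibility, minorization, or bound on relative discounted values is assumed. We prove the following. (i) The optimality inequality has a solution if and only if the optimal average cost is the same at all initial states, and then a stationary optimal policy exists. (ii) For linear systems on a polytope, with compact convex constraints and arbitrary i.i.d.\ noise, this remains true for nonconvex H\"older costs, provided that there is only one minimal invariant union of faces and it is a face. (iii) For linear systems on a polytope with convex constraints, convex costs, and a continuous piecewise affine optimal average cost, a stationary optimal policy exists if and only if the optimum is attained at every state. (iv) Every compact convex set in $\R^d$ other than a polytope carries a convex MDP that has a constant optimal average cost and no stationary optimal policy.
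\end{abstract}

\section{Introduction}\label{s1}

This paper gives a necessary and sufficient condition for solvability of the average-cost optimality inequality in convex MDPs on polyhedra. The condition is that the optimal average cost does not depend on the initial state. Throughout, transition probabilities are weakly continuous and costs are inf-compact. The contributions are: (i) this criterion, for MDPs whose optimality operator preserves convexity and which satisfy a Lyapunov condition if the state space is unbounded (Theorem~\ref{main}); (ii) the same criterion for linear systems on polytopes with compact convex constraints and H\"older costs, under a condition on the invariant faces (Theorem~\ref{holder}); (iii) an existence criterion for linear-convex systems on polytopes whose optimal average cost is continuous and piecewise affine, but possibly nonconstant (Theorem~\ref{multi}); and (iv) a proof that polytopes are the only compact convex sets in $\R^d$ on which (i) holds for all convex MDPs (Theorem~\ref{converse}).

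An MDP with finitely many states and actions always has a stationary average-cost optimal policy; Blackwell~\cite{Bl}, Derman~\cite{De}. With finitely many states and compact action sets this may fail, but the obstructions are well understood; Bather~\cite{Ba}, Chitashvili~\cite{Ch}, Fainberg~\cite{Fa}, Schweitzer~\cite{Schw}. That theory decomposes the state space into finitely many classes. With countably many states, a stationary optimal policy may fail to exist even if every stationary policy is ergodic; Fisher and Ross~\cite{FR}.

For infinite state spaces, the standard hypothesis is a bound on the relative discounted values $u_\alpha=v_\alpha-\inf v_\alpha$ as the discount factor $\alpha$ tends to one; Sennott~\cite{Se}, Sch\"al~\cite{Sc}. Feinberg, Kasyanov, and Zadoianchuk~\cite{FKZ}, the starting point of this paper, showed for weakly continuous models that it suffices to have $\liminf_{\alpha\uparrow1}u_\alpha(x)<\infty$ at each state. Later results of Feinberg and Liang~\cite{FLi}, Yu~\cite{Yu}, and Feinberg, Kasyanov, and Paliichuk~\cite{FKP} retain bounds of this kind. Arapostathis and Borkar~\cite{AB} use a minorization condition instead. The bound concerns the unknown value functions, and it is usually verified for one class of models at a time. See Huh, Janakiraman, and Nagarajan~\cite{HJN} for single-stage inventory systems. In mean-field control, B\"auerle~\cite{Bau} assumes such a bound, and Bayraktar and Kara~\cite{BK} obtain the optimality equation by restricting the Lipschitz constant of the dynamics. Convexity has been used to get equicontinuity once a bound is available~\cite{FMA}.

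The bound in \cite{FKZ} forces the optimal average cost to be constant, and so does any solution of the optimality inequality. We ask when constancy alone is enough. It is enough for convex MDPs on polyhedra, because \emph{faces play the role of states}. A convex function that nearly attains its maximum in the relative interior of a face nearly attains it on the whole face. This replaces irreducibility inside a face, whatever the distribution of the noise, and there are only finitely many faces. Call a union of faces a trap if no action can leave it. We show that relative values are automatically bounded on each minimal trap. They may diverge on the whole space (Example~\ref{cake}). Nevertheless, the optimality inequality always holds with the largest of the optimal average costs of the minimal traps.

Several ingredients have precedents. Traps are modeled on the finite-state decomposition in \cite{Ba}. Dividing a divergent family of value functions by its supremum and applying a maximum principle is a device of Arisawa and Lions~\cite{AL}; see Gaubert and Gunawardena~\cite{GG} for a related finite-dimensional argument. Approaching a good trajectory through convex combinations with geometric weights goes back to Gale~\cite{Ga}; see also Dutta~\cite{Du} on bounded relative values in economic models. Lemma~\ref{inv} is the minimum pair argument of Hern\'andez-Lerma~\cite{HL}. Its use in Lemma~\ref{limit} is close to that of Venel and Ziliotto~\cite{VZ}.

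We do not treat nonconvex costs on unbounded polyhedra. For nonconstant optimal costs that are not piecewise affine, we prove only a worst-case guarantee and, for linear-convex systems on polytopes, convergence of the normalized values.

\section{Model Description}\label{s2}

The state space $\X$ is a Borel subset of $\R^d$, and the action space $\A$ is a Borel subset of a Polish space. The sets $A(x)\subseteq\A$ of available actions are nonempty and have a Borel graph $\Gr(A)$. The one-step cost is $c:\Gr(A)\to[0,\infty)$, and $q(\cdot|x,a)$ is the law of the next state. We write
\[
qf(x,a)=\int_\X f(y)\,q(dy|x,a),\qquad
T_\alpha f(x)=\inf_{a\in A(x)}\{c(x,a)+\alpha\, qf(x,a)\},
\]
and $T=T_1$. Policies may be randomized and history dependent. A \emph{stationary policy} is a Borel map $\phi$ with $\phi(x)\in A(x)$, so it is nonrandomized unless stated otherwise. For a policy $\pi$ and $\alpha\in[0,1)$, put
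\[
v_N^\pi(x)=\E_x^\pi\sum_{t=0}^{N-1}c(x_t,a_t),\quad
v_\alpha^\pi(x)=\E_x^\pi\sum_{t=0}^{\infty}\alpha^tc(x_t,a_t),\quad
w^\pi(x)=\limsup_{N\to\infty}\frac{v_N^\pi(x)}N .
\]
The infima over $\pi$ are denoted by $v_N$, $v_\alpha$, and $w$. In particular, $v_1(x)=\inf_a c(x,a)$. A policy is \emph{optimal} if $w^\pi(x)=w(x)$ for all $x$. Let
\[
w^*=\inf_\X w,\qquad m_\alpha=\inf_\X v_\alpha,\qquad u_\alpha=v_\alpha-m_\alpha,
\]
and let $\underline w$ and $\overline w$ be the lower and upper limits of $(1-\alpha)m_\alpha$ as $\alpha\uparrow1$. The \emph{optimality inequality} is
\begin{equation}\label{acoi}
\overline w+u(x)\ge Tu(x),\qquad x\in\X,
\end{equation}
where the unknown function $u:\X\to[0,\infty)$ is Borel.

\medskip\noindent\textbf{Assumption \as{Wu}.} The sets $\{(x,a)\in\Gr(A):c(x,a)\le r\}$, $r\in\R$, are compact, and $qf$ is continuous on $\Gr(A)$ for every bounded continuous $f$.

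\medskip\noindent\textbf{Assumption \as{B}.} $w^*<\infty$, and $\sup_{\alpha\in[0,1)}u_\alpha(x)<\infty$ for every $x\in\X$.

\medskip
Assumption \as{B} will appear only as a conclusion. Under Assumption \as{Wu} we use the following facts from \cite{FKZ}, numbered as in the arXiv version.

\begin{itemize}
\item[(F1)] (Lemmas 3.3 and 3.4.) Let $f:\X\to[0,\infty]$ be lower semi-continuous and $\alpha\in[0,1]$. Then $c(x,\cdot)+\alpha\,qf(x,\cdot)$ is inf-compact on $A(x)$, the function $T_\alpha f$ is lower semi-continuous, and some stationary policy attains the infimum in $T_\alpha f$ at every state.
\item[(F2)] (Theorem 4.1.) $v_N=T^N0$ and $T_\alpha^n0\uparrow v_\alpha=T_\alpha v_\alpha$. These values are attained by policies, and $v_\alpha$ is inf-compact.
\item[(F3)] (Formula (3.1) and Theorem 5.2.) If $w^*<\infty$, then $\underline w\le\overline w\le w^*$. Under Assumption \as{B}, $w\equiv\overline w$ and (\ref{acoi}) has a solution.
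\end{itemize}
We also use the elementary bounds $\limsup_N v_N/N\le w$ and $\limsup_{\alpha\uparrow1}(1-\alpha)v_\alpha\le w$.

\section{General Assumptions and Auxiliary Results}\label{s3}

A \emph{polyhedron} is a nonempty intersection of finitely many closed half-spaces, and a \emph{polytope} is a bounded polyhedron. A polyhedron has finitely many faces, including itself. Faces are nonempty and closed, and their relative interiors $\ri F$ partition the polyhedron.

\medskip\noindent\textbf{Assumption \as{C}.}

(i) $\X$ is the union of finitely many polyhedra, called \emph{cells}.

(ii) There are a constant $\kappa\ge0$ and a family $\C$ of lower semi-continuous functions $\X\to[0,\infty]$ with the following properties. The zero function belongs to $\C$. If $f\in\C$, $\alpha\in[0,1]$, and $k\ge0$, then $(T_\alpha f-k)^+\in\C$. Every $f\in\C$ satisfies
\begin{equation}\label{conv}
f((1-\theta)x+\theta y)\le(1-\theta)f(x)+\theta f(y)+\kappa
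\end{equation}
whenever $\theta\in(0,1)$ and $x,y$ lie in a common cell.

\medskip
We call a function satisfying (\ref{conv}) \emph{cell-convex}. The principal case is $\kappa=0$. Allowing $\kappa>0$ costs nothing, and the $K$-convex functions of inventory theory satisfy (\ref{conv}) with $\kappa=K$. Cell-convexity is preserved by pointwise limits and by adding constants.

Let $Q\subseteq\X$ be compact. Intersect the cells with a cube containing $Q$, and let $Q^\circ\subseteq\X$ be the finite set of vertices of the resulting polytopes. By Carath\'eodory's theorem, every cell-convex $f$ satisfies
\begin{equation}\label{vert}
\sup_Q f\le\max_{Q^\circ}f+d\kappa .
\end{equation}
Thus finite cell-convex functions are bounded above on compact sets.

\medskip\noindent\textbf{Assumption \as{S}.} There are a Borel function $V:\X\to[0,\infty)$ and a constant $b>0$ such that (i) $TV\le V+b$ on $\X$, and (ii) $qV(x,a)<\infty$ for all $(x,a)\in\Gr(A)$.

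\medskip
Part (i) is necessary for (\ref{acoi}) to have a solution with $\overline w<\infty$. It asks only that the system can be stabilized, and it allows a different long-run behavior from each initial state. If $\X$ is bounded and Assumption \as{C} holds, then $v_1=T0$ is bounded by (\ref{vert}), so Assumption \as{S} holds with $V=0$.

A \emph{trap} is a nonempty union $E$ of faces of cells such that $q(E|x,a)=1$ for all $x\in E$ and $a\in A(x)$. The set $\X$ is a trap, and there are finitely many traps. Hence every trap contains a minimal one.

The MDP can be restricted to a trap $E$, with the faces contained in $E$ as its cells. The operators $T_\alpha$ commute with this restriction. Therefore the restricted MDP inherits Assumptions \as{Wu}, \as{C}, and \as{S}, and its value functions are the restrictions of the original ones. Its traps are the original traps contained in $E$.

For $k\ge0$, define
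\begin{equation}\label{iter}
h_0^k=0,\qquad h_{n+1}^k=(Th_n^k-k)^+,\quad n=0,1,\dots
\end{equation}

\begin{lemma}\label{reflect}
Let Assumption \as{Wu} hold and $k\ge0$. Then:

(a) $h_n^k$ increases to a lower semi-continuous function $h^k$, and $h_n^k\le Th_n^k$;

(b) $Th^k\le h^k+k$, and $h^k\le f$ for every Borel $f\ge0$ with $Tf\le f+k$;

(c) there is a stationary policy $\phi$ with $v_N^\phi(x)\le Nk+h^k(x)$ for all $N$ and $x$.
\end{lemma}

\begin{proof}
Statement (a) and the bound $h^k\le f$ follow by induction from (F1) and the monotonicity of $T$. Here $h_n^k\le h_{n+1}^k\le Th_n^k$, because $Th_n^k\ge0$.

Suppose $h^k(x)<\infty$. The sets
\[
\{a\in A(x):c(x,a)+qh_n^k(x,a)\le h^k(x)+k\}
\]
are nonempty, compact, and decreasing in $n$. By monotone convergence, a common point of these sets satisfies $c(x,a)+qh^k(x,a)\le h^k(x)+k$. This proves (b). For (c), choose $\phi$ attaining $Th^k$ and iterate the inequality in (b).
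\end{proof}

Consider initial states $y_n$, policies $\pi_n$, and weights $\beta_{n,t}$, $t\ge0$, of one of two kinds. Either the weights are uniform on $\{0,\dots,N_n-1\}$ with $N_n\to\infty$, or $\beta_{n,t}=(1-\alpha_n)\alpha_n^t$ with $\alpha_n\uparrow1$. Define probability measures
\[
\nu_n(\cdot)=\sum_t\beta_{n,t}P_{y_n}^{\pi_n}(x_t\in\cdot).
\]

\begin{lemma}\label{inv}
Let Assumption \as{Wu} hold, and suppose that $\sum_t\beta_{n,t}\E_{y_n}^{\pi_n}c(x_t,a_t)\to\ell<\infty$. Then a subsequence of $\{\nu_n\}$ converges weakly to a probability measure $\nu$ on $\X$, and there is a Borel function $c^*\ge0$ such that $w\le c^*$ $\nu$-a.e.\ and $\int c^*d\nu\le\ell$. Consequently, if $w^*<\infty$, then $\underline w=\overline w=w^*$ and $\liminf_N v_N(x)/N\ge w^*$ for every $x$.
\end{lemma}

\begin{proof} See Appendix~\ref{app}. \end{proof}

For the rest of this section, let Assumptions \as{Wu}, \as{C}, and \as{S} hold. The functions $h_n^k$, $h^k$, and $v_\alpha$ are cell-convex. By Lemma~\ref{reflect}, $h^b\le V$, and $h^b$ also satisfies Assumption \as{S}. We replace $V$ by $h^b$. Thus \emph{$V$ is lower semi-continuous and bounded on compact sets.} Induction and Lemma~\ref{reflect}(c) give
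\begin{equation}\label{crude}
h_n^k\le V+nb,\qquad v_\alpha\le V+\frac b{1-\alpha},\qquad w\le b .
\end{equation}
The set $K=\{x\in\X:v_1(x)\le2b\}$ is compact, since it is the projection of a level set of $c$.

\begin{lemma}\label{apriori}
(a) For all $\alpha$ sufficiently close to one, $u_\alpha$ vanishes at some point of $K$.

(b) Each of the functions $f=u_\alpha$ and $f=h_n^k$ satisfies
\begin{equation}\label{two}
f\le Tf\qquad\text{and}\qquad f\le2V+\sup_Kf .
\end{equation}
\end{lemma}

\begin{proof}
(a) By (F2), $v_\alpha$ attains its minimum at some point $x_\alpha$, and $m_\alpha\ge v_1(x_\alpha)+\alpha m_\alpha$. Fix $z\in\X$. By (\ref{crude}),
\[
v_1(x_\alpha)\le(1-\alpha)m_\alpha\le(1-\alpha)V(z)+b ,
\]
and the right-hand side is at most $2b$ for $\alpha$ close to one.

(b) We have $v_\alpha=T_\alpha v_\alpha\le Tv_\alpha$, and $T$ commutes with adding constants. Together with Lemma~\ref{reflect}(a), this gives the first inequality.

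Let $x\notin K$, and choose $a$ with $c(x,a)+qV(x,a)\le V(x)+b$. Since $c(x,a)>2b$, we get $c(x,a)+2qV(x,a)\le2V(x)$. Hence, for every constant $M\ge0$,
\begin{equation}\label{drift}
T(2V+M)\le2V+M\quad\text{on }\X\setminus K .
\end{equation}
Take $M=\sup_Kv_\alpha$. Then $T_\alpha^j0\le2V+M$ for all $j$. On $K$ this holds because $T_\alpha^j0\le v_\alpha$, and off $K$ it follows from (\ref{drift}) by induction. Let $j\to\infty$ and subtract $m_\alpha$. The same induction with $M=\sup_Kh_n^k$ gives $h_j^k\le2V+M$ for $j\le n$.
\end{proof}

The next lemma is the key step. It says that value functions can diverge only on a trap.

\begin{lemma}\label{maxp}
Let $f_n:\X\to[0,\infty)$ be Borel cell-convex functions satisfying (\ref{two}), and suppose that $M_n:=\sup_Kf_n\to\infty$. Then there are a trap $E$ and a subsequence along which $f_n/M_n\to1$ uniformly on compact subsets of $E$.
\end{lemma}

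\begin{proof}
The numbers $M_n$ are finite by (\ref{vert}), and we may assume that $M_n\ge1$. Put $g_n=f_n/M_n$. Since $g_n\le1+2V/M_n$,
\begin{equation}\label{upper}
\limsup_{n\to\infty}\ \sup_Qg_n\le1\quad\text{for every compact }Q\subseteq\X .
\end{equation}
By (\ref{vert}) with $Q=K$, we may pass to a subsequence along which $g_n(z_0)\to1$ for some $z_0\in K^\circ$. Choose a point $z_F\in\ri F$ in each face $F$ of each cell. Passing to a further subsequence, we may assume that all the sequences $g_n(z_F)$ converge.

\emph{Claim.} If $x\in\ri F$ and $g_n(x)\to1$ along some subsequence, then along the same subsequence $g_n\to1$ uniformly on compact subsets of $F$.

Indeed, let $Q\subseteq F$ be compact. If $\theta>0$ is small, then the compact set $Q'$ of the points
\[
y'=x+\frac\theta{1-\theta}(x-y),\qquad y\in Q,
\]
is contained in $F$. Since $x=\theta y+(1-\theta)y'$, inequality (\ref{conv}) yields
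\[
\theta\inf_Qg_n\ge g_n(x)-(1-\theta)\sup_{Q'}g_n-\kappa/M_n .
\]
By (\ref{upper}), the lower limit of the right-hand side is at least $\theta$. The claim follows.

Define $E=\{x\in\X:\limsup_ng_n(x)=1\}$. This set contains $z_0$. Let $x\in E$, and choose a face $F$ with $x\in\ri F$. By the claim, $g_n(z_F)\to1$ along a subsequence, and hence along the whole sequence. Applying the claim at $z_F$ shows that $g_n\to1$ uniformly on compact subsets of $F$. Thus $E$ is a finite union of faces, and $g_n\to1$ uniformly on compact subsets of $E$.

Finally, let $x\in E$ and $a\in A(x)$. By (\ref{two}),
\[
g_n(x)\le c(x,a)/M_n+qg_n(x,a).
\]
The functions $g_n$ are dominated by $1+2V$, which is $q(\cdot|x,a)$-integrable. Fatou's lemma gives $1\le\int\limsup_ng_n(y)\,q(dy|x,a)$. The integrand is at most one, so $q(E|x,a)=1$.
\end{proof}

\section{Average Costs Per Unit Time}\label{s4}

\begin{theorem}\label{main}
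Suppose Assumptions \as{Wu}, \as{C}, and \as{S} hold, and let $E_1,\dots,E_r$ be the minimal traps. Then:

{\rm({\bf a})} the MDP restricted to $E_i$ satisfies Assumption \as{B}, and $w$ equals a constant $w_i$ on $E_i$, $i=1,\dots,r$;

{\rm({\bf b})} the number $\widehat w=\max_iw_i$ is the maximum of $w$ over $\X$; the function $h=h^{\widehat w}$ satisfies $h\le2V+M$ for some constant $M$, and
\begin{equation}\label{worst}
\widehat w+h(x)\ge\min_{a\in A(x)}\Big\{c(x,a)+\int_\X h(y)\,q(dy|x,a)\Big\},\qquad x\in\X;
\end{equation}
there is a stationary policy $\phi$ with $v_N^\phi(x)\le N\widehat w+h(x)$ for all $N$ and $x$;

{\rm({\bf c})} the following statements are equivalent:

\quad$(c_1)$ the function $w$ is constant;

\quad$(c_2)$ $w_1=\dots=w_r=w^*$;

\quad$(c_3)$ the optimality inequality (\ref{acoi}) has a solution.

\noindent If they hold, then the policy $\phi$ in {\rm({\bf b})} is optimal, and for all $x\in\X$
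\begin{equation}\label{limits}
w^\phi(x)=w^*=\lim_{\alpha\uparrow1}(1-\alpha)v_\alpha(x)=\lim_{N\to\infty}\frac{v_N(x)}N .
\end{equation}
\end{theorem}

\begin{proof}
({\bf a}) After restricting the MDP to $E_i$, we may assume that $\X$ is the only trap. Suppose that $M_n=\sup_Ku_{\alpha_n}\to\infty$ for some sequence $\alpha_n\uparrow1$. By Lemmas~\ref{apriori}(b) and \ref{maxp}, a subsequence of $u_{\alpha_n}/M_n$ tends to one uniformly on $K$. This contradicts Lemma~\ref{apriori}(a).

Hence there are $\alpha_0<1$ and $M<\infty$ such that $\sup_Ku_\alpha\le M$ for $\alpha\ge\alpha_0$. For these $\alpha$, (\ref{two}) gives $u_\alpha\le2V+M$. For $\alpha<\alpha_0$, (\ref{crude}) gives $u_\alpha\le V+b/(1-\alpha_0)$. Also $w^*\le b$. Thus Assumption \as{B} holds, and $w$ is constant by (F3).

({\bf b}) Write $h_n=h_n^{\widehat w}$. By ({\bf a}) and (F3), there are finite Borel functions $f_i\ge0$ on $E_i$ with $Tf_i\le f_i+w_i\le f_i+\widehat w$. Lemma~\ref{reflect}(b), applied to the restricted MDP, gives
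\begin{equation}\label{ontrap}
h_n\le f_i\quad\text{on }E_i,\qquad n\ge0,\quad i=1,\dots,r .
\end{equation}
Suppose that the nondecreasing sequence $\sup_Kh_n$ is unbounded. By Lemmas~\ref{apriori}(b) and \ref{maxp}, $h_n\to\infty$ at every point of some trap. That trap contains one of the sets $E_i$, which contradicts (\ref{ontrap}).

Therefore $M=\sup_n\sup_Kh_n$ is finite, and $h\le2V+M$ by (\ref{two}). Lemma~\ref{reflect} provides (\ref{worst}) and the policy $\phi$. In particular, $w\le w^\phi\le\widehat w$ on $\X$, and $w=\widehat w$ on one of the minimal traps.

({\bf c}) By Lemma~\ref{inv}, $\overline w=w^*$. Clearly $(c_1)$ implies $(c_2)$. Under $(c_2)$ we have $\widehat w=\overline w$, so $h$ solves (\ref{acoi}). Under $(c_3)$, the function $h^{\overline w}$ is finite by Lemma~\ref{reflect}(b). Then $w\le\overline w=w^*$ by Lemma~\ref{reflect}(c), which is $(c_1)$.

If these statements hold, then $w^\phi\le\widehat w=w^*$, so $\phi$ is optimal. The upper limits in (\ref{limits}) are at most $w(x)=w^*$. The lower limits are at least $w^*$ by Lemma~\ref{inv}.
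\end{proof}

Since Assumption \as{S} is automatic on bounded state spaces, we obtain the following.

\begin{corollary}\label{bounded}
Let $\X$ be bounded, and let Assumptions \as{Wu} and \as{C} hold. If $w$ is constant, then (\ref{acoi}) has a bounded solution and a stationary optimal policy exists.
\end{corollary}

If $\X$ is finite, its points can be taken as cells, and every function is cell-convex. Corollary~\ref{bounded} then reduces to a statement of the finite-state theory cited in Section~\ref{s1}.

\section{Linear Systems with Nonconvex Costs}\label{s5}

In this section and the next one, the transition probabilities have the following form.

\medskip\noindent\textbf{Assumption \as{L}.} The set $\X$ is a polytope, $\A=\R^m$, and $\Gr(A)$ is convex. The states evolve according to $x_{t+1}=G(x_t,a_t,\xi_t)$, where the $\xi_t$ are independent copies of a random element $\xi$. The map $G$ is measurable and affine in $(x,a)$, and $G(x,a,\xi)\in\X$ a.s.\ for each $(x,a)\in\Gr(A)$.

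\medskip
The law of $\xi$ is arbitrary, and the noise may be additive or multiplicative. Weak continuity of $q$ follows from bounded convergence. We regard $\X$ as a single cell, so the traps do not depend on $c$. If $c$ is convex and inf-compact, then $c+\alpha\,qf$ is convex whenever $f$ is. In that case Assumption \as{C} holds with $\kappa=0$ and with $\C$ consisting of all nonnegative lower semi-continuous convex functions.

Fix affine functions $l_0\equiv1,l_1,\dots,l_J$ such that
\begin{equation}\label{ineqs}
\X=\{y\in\R^d:l_j(y)\ge0\text{ for all }j\}\qquad\text{and}\qquad l_j\le1\text{ on }\X .
\end{equation}

\begin{theorem}\label{holder}
Suppose Assumption \as{L} holds, $\Gr(A)$ is compact, and $c$ is H\"older continuous. Suppose also that there is exactly one minimal trap $E$ and that $E$ is a face of $\X$. Then statements {\rm({\bf a})--({\bf c})} of Theorem~\ref{main} hold with $V=0$. In particular, a stationary optimal policy exists if $w$ is constant, and this is always the case if $E=\X$.
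\end{theorem}

The proof uses a Lyapunov function, which we obtain by applying Theorem~\ref{main} to an auxiliary convex cost. Let $\rho(y)$ be the minimum of $l_j(y)$ over those $j$ for which $l_j$ does not vanish identically on $E$. The function $\rho:\X\to[0,1]$ is continuous and concave, and it is positive on $\ri E$.

\begin{lemma}\label{lyap}
Under the assumptions of Theorem~\ref{holder}, there are $\delta\in(0,1)$ and a bounded Borel function $W\ge0$ with the following property. For each $y\in\X$ with $\rho(y)<\delta$, some $a\in A(y)$ satisfies $1+qW(y,a)\le W(y)$.
\end{lemma}

\begin{proof}
Consider the convex cost $\tilde c(x,a)=1-\rho(x)$, and mark the corresponding objects with a tilde. The functions $r_N=N-\tilde v_N$ are concave, nonnegative, and nondecreasing in $N$. They satisfy $r_{N+1}(x)\ge qr_N(x,a)$ for all $a\in A(x)$.

A nonnegative concave function that vanishes at a point of $\ri F$ vanishes on $F$. Hence the set of common zeros of the functions $r_N$ is either empty or a trap. It does not contain $E$, because $r_1=\rho$. Since every trap contains $E$, this set is empty.

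Therefore some $r_N$ is positive at all vertices of $\X$. By concavity, $r_N\ge2\delta N$ on $\X$ for some $\delta\in(0,1/2]$. Repeating an $N$-horizon optimal policy gives $\tilde w\le1-2\delta$. By Theorem~\ref{main}({\bf b}), there is a bounded lower semi-continuous $\tilde h\ge0$ with
\[
1-\rho(y)+\min_{a\in A(y)}q\tilde h(y,a)\le1-2\delta+\tilde h(y),\qquad y\in\X .
\]
Take $W=\tilde h/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{holder}]
Assumption \as{Wu} holds. Since $\Gr(A)$ is bounded, there are $L<\infty$ and $\gamma\in(0,1]$ such that
\[
c((1-\lambda)p+\lambda p')\le c(p)+L\lambda^\gamma,\qquad p,p'\in\Gr(A),\quad\lambda\in[0,1].
\]
Let $\theta=1-\delta$, and choose $M\ge0$ with $\theta^\gamma(1+\sup W+M)\le M$. We show that $T_\alpha$, $\alpha\in[0,1]$, preserves the following property of a bounded lower semi-continuous function $f\ge0$:
\begin{equation}\label{star}
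f((1-\lambda)z+\lambda y)\le f(z)+L\lambda^\gamma(W(y)+M),\qquad z\in E,\ y\in\X,\ \lambda\in[0,1].
\end{equation}

Let $x=(1-\lambda)z+\lambda y$. Choose $a\in A(z)$ attaining $T_\alpha f(z)$, and let $a'\in A(y)$ be arbitrary. The action $(1-\lambda)a+\lambda a'$ is available at $x$. It leads to the state
\[
(1-\lambda)G(z,a,\xi)+\lambda G(y,a',\xi),
\]
and $G(z,a,\xi)\in E$ a.s. Hence (\ref{star}) implies
\begin{equation}\label{step}
T_\alpha f(x)\le T_\alpha f(z)+L\lambda^\gamma\big(1+qW(y,a')+M\big).
\end{equation}
If $\rho(y)<\delta$, we choose $a'$ by Lemma~\ref{lyap} and obtain (\ref{star}) for $T_\alpha f$.

Let $\rho(y)\ge\delta$. Then $l_j(y)\ge\delta l_j(z)$ for every $j$, so $y'=(y-\delta z)/\theta$ belongs to $\X$. Moreover, $x=(1-\theta\lambda)z+\theta\lambda y'$. Applying (\ref{step}) to this representation gives
\[
T_\alpha f(x)\le T_\alpha f(z)+L\lambda^\gamma\theta^\gamma(1+\sup W+M)\le T_\alpha f(z)+L\lambda^\gamma M .
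\]
Thus $T_\alpha f$ satisfies (\ref{star}) in both cases.

The zero function satisfies (\ref{star}), and this property is preserved by the maps $f\mapsto(f-k)^+$ and by finite pointwise limits. Therefore $v_\alpha$ and $h_n^k$ satisfy it. Taking $\lambda=1$, we get for each of these functions
\begin{equation}\label{osc}
\sup_\X f\le\inf_Ef+L(\sup W+M).
\end{equation}
For $f=v_\alpha$, this gives Assumption \as{B} on $E$, which is statement ({\bf a}). Consequently (\ref{ontrap}) holds, and (\ref{osc}) shows that $h^{\widehat w}$ is bounded. Statement ({\bf b}) follows from Lemma~\ref{reflect}. The proof of ({\bf c}) used only ({\bf b}) and Lemmas~\ref{reflect} and \ref{inv}, so it applies without changes.
\end{proof}

\section{Optimal Costs That Depend on the Initial State}\label{s6}

We call a function \emph{polyhedral} if it is the maximum of finitely many affine functions. Under the assumptions of this section $w$ is convex, by Lemma~\ref{limit} below. So it is polyhedral exactly when it is continuous and piecewise affine with finitely many pieces.

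\begin{theorem}\label{multi}
Suppose Assumption \as{L} holds, $c$ is convex and inf-compact, and $w$ is polyhedral. Then the following statements are equivalent:

{\rm({\bf a})} for each $x\in\X$ there is a policy $\pi$ with $w^\pi(x)=w(x)$;

{\rm({\bf b})} there are a bounded Borel function $h\ge0$ and a stationary policy $\phi$ such that, for all $x\in\X$,
\begin{equation}\label{pair}
w(x)=qw(x,\phi(x)),\qquad w(x)+h(x)\ge c(x,\phi(x))+qh(x,\phi(x));
\end{equation}

{\rm({\bf c})} there is a stationary optimal policy.
\end{theorem}

We first identify $w$ with the limit of the normalized values. This step does not require $w$ to be polyhedral. Put $\bar c=\sup_\X v_1$, which is finite by (\ref{vert}). A stationary policy attaining $v_1$ pays at most $\bar c$ per period. We call it \emph{myopic}. In particular, $w\le\bar c$ and $v_N\le N\bar c$.

Under Assumption \as{L}, every policy can be realized by means of the noise $\{\xi_t\}$ and independent randomization variables. Conversely, suppose that admissible actions $a_t$ are chosen as functions of $\xi_0,\dots,\xi_{t-1}$ and of such variables. Then the conditional laws of $a_t$ given the state-action history define a policy with the same law of the state-action process. Thus we may run two copies of the system with the same noise and use a fixed convex combination of their actions. The resulting state is the same combination of their states.

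\begin{lemma}\label{limit}
If Assumption \as{L} holds and $c$ is convex and inf-compact, then
\[
w(x)=\lim_{N\to\infty}\frac{v_N(x)}N=\lim_{\alpha\uparrow1}(1-\alpha)v_\alpha(x),\qquad x\in\X .
\]
In particular, $w$ is convex.
\end{lemma}

\begin{proof}
Fix $x$, and let $\ell$ be either of the two lower limits. It suffices to prove that $w(x)\le\ell$. Apply Lemma~\ref{inv} with $y_n=x$ and with optimal policies $\pi_n$ for a sequence of horizons or discount factors realizing $\ell$. We may assume that $\nu_n\to\nu$ weakly.

Fix $\varepsilon\in(0,1)$. For $z\in\X$, the set
\[
O(z)=\{y\in\X:l_j(y)>(1-\varepsilon)l_j(z)\text{ whenever }l_j(z)>0\}
\]
is relatively open in $\X$ and contains $z$. By (\ref{ineqs}), each $y\in O(z)$ has the form $y=(1-\varepsilon)z+\varepsilon y'$ with $y'\in\X$. Choose a policy $\pi_z$ with $w^{\pi_z}(z)\le w(z)+\varepsilon$. Starting from $y$, combine $\pi_z$ started at $z$ and the myopic policy started at $y'$, with weights $1-\varepsilon$ and $\varepsilon$. By convexity of $c$, the expected cost over $N$ periods is at most
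\begin{equation}\label{imit}
v_N^{\pi_z}(z)+\varepsilon N\bar c .
\end{equation}

Let $\psi(y)=\inf\{w(z):y\in O(z)\}$, so that $\psi\le w$. For each rational $s$, the set $\{\psi<s\}$ is the union of the sets $O(z)$ with $w(z)<s$, and countably many of them cover it. Hence there is a sequence $z_1,z_2,\dots$ such that the functions
\[
\psi_m(y)=\min\big(\{\bar c\}\cup\{w(z_i):i\le m,\ y\in O(z_i)\}\big)
\]
decrease to $\psi$. These functions are bounded and upper semi-continuous.

Since $\int\psi\,d\nu\le\int c^*d\nu\le\ell$, we have $\int\psi_m\,d\nu<\ell+\varepsilon$ for some $m$. By weak convergence, $\int\psi_m\,d\nu_n<\ell+\varepsilon$ for some $n$. Therefore $\E_x^{\pi_n}\psi_m(x_t)<\ell+\varepsilon$ for some $t$ with $\beta_{n,t}>0$. The expected cost of $\pi_n$ before this time $t$ is finite.

Follow $\pi_n$ until time $t$. If $\psi_m(x_t)=w(z_i)$ with $i\le m$ and $x_t\in O(z_i)$, continue with the combined policy for the first such $z_i$. Otherwise continue myopically. Only finitely many bounds (\ref{imit}) are involved, so the average cost of this policy is at most
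\[
\E_x^{\pi_n}\psi_m(x_t)+\varepsilon+\varepsilon\bar c\le\ell+\varepsilon(2+\bar c).
\]
Let $\varepsilon\downarrow0$. Finally, $w$ is a limit of the convex functions $v_N/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{multi}]
Iterating (\ref{pair}) gives $v_N^\phi\le Nw+h$, so ({\bf b}) implies ({\bf c}). Clearly ({\bf c}) implies ({\bf a}). Assume ({\bf a}).

Divide the inequality $v_{N+1}(x)\le c(x,a)+qv_N(x,a)$ by $N$ and use Lemma~\ref{limit} and bounded convergence. This gives
\begin{equation}\label{sub}
w(x)\le qw(x,a),\qquad(x,a)\in\Gr(A).
\end{equation}
Let $A'(x)$ be the set of actions for which (\ref{sub}) is an equality. Suppose that $w^\pi(x)=w(x)$. The inequality $v_N^\pi(x)\ge\E_x^\pi v_{N-t}(x_t)$ similarly yields $w(x)\ge\E_x^\pi w(x_t)$. Together with (\ref{sub}), this shows that
\begin{equation}\label{conserve}
\E_x^\pi w(x_t)=w(x)\quad\text{and}\quad a_t\in A'(x_t)\ \text{ a.s.},\qquad t\ge0 .
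\end{equation}
In particular, every set $A'(x)$ is nonempty.

Consider the MDP with action sets $A'(x)$ and cost $c'=c+\bar c-w\ge c$. Since $w$ is continuous, $\Gr(A')$ is closed in $\Gr(A)$, and this MDP satisfies Assumption \as{Wu}. By (\ref{conserve}), its optimal average cost is at most $\bar c$ at every state.

Write $w=\max_ie_i$ with finitely many affine functions $e_i$. Take the nonempty polytopes $P_i=\{x\in\X:w(x)=e_i(x)\}$ as the cells of the new MDP. We verify Assumption \as{C} with $\kappa=0$ for the family of all nonnegative lower semi-continuous functions that are convex on each $P_i$.

Let $x^0,x^1\in P_i$, $a^0\in A'(x^0)$, $a^1\in A'(x^1)$, and $\theta\in(0,1)$. Put
\[
(x,a)=(1-\theta)(x^0,a^0)+\theta(x^1,a^1),\qquad Y^j=G(x^j,a^j,\xi),\qquad Y=(1-\theta)Y^0+\theta Y^1 .
\]
By (\ref{sub}) and the convexity of $w$,
\[
w(x)\le\E w(Y)\le(1-\theta)\E w(Y^0)+\theta\E w(Y^1)=(1-\theta)w(x^0)+\theta w(x^1)=w(x).
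\]
Hence $a\in A'(x)$, and $w(Y)=(1-\theta)w(Y^0)+\theta w(Y^1)$ a.s. If this equality holds and $Y\in P_{i'}$, then $Y^0,Y^1\in P_{i'}$, because $e_{i'}$ is affine and $e_{i'}\le w$. So $Y^0$ and $Y^1$ lie in a common cell a.s. Therefore every $f$ in our family satisfies
\[
qf(x,a)\le(1-\theta)qf(x^0,a^0)+\theta\,qf(x^1,a^1).
\]
The same inequality holds for $c'$, since $w$ is affine on $P_i$. Minimizing over $a^0$ and $a^1$ and using (F1) completes the verification.

Theorem~\ref{main}({\bf b}) now gives a bounded lower semi-continuous $h\ge0$ with
\[
\bar c+h(x)\ge\min_{a\in A'(x)}\{c'(x,a)+qh(x,a)\},\qquad x\in\X .
\]
A stationary policy attaining this minimum satisfies (\ref{pair}).
\end{proof}

\section{State Spaces That Are Not Polyhedra}\label{s7}

\begin{theorem}\label{converse}
Let $\X\subset\R^d$ be a nonempty compact convex set that is not a polytope. Then there is an MDP on $\X$ with the following properties:

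{\rm({\bf a})} Assumption \as{Wu} holds, and $0\le c\le1$;

{\rm({\bf b})} $T_\alpha f$ is convex for every Borel $f\ge0$ and every $\alpha\in[0,1]$;

{\rm({\bf c})} $w\equiv0$, but no stationary policy, randomized or not, is optimal.
\end{theorem}

Together with Corollary~\ref{bounded}, this characterizes polytopes. They are the only compact convex sets in $\R^d$ on which a constant optimal average cost guarantees a stationary optimal policy for every convexity-preserving MDP satisfying Assumption \as{Wu}.

We first construct an MDP with a countable state space $S$ and two actions. Let $r_n=(2n)!$ and $R_n=(2n+1)!$. Choices matter only at the states $(n,k)$, $0\le k\le n$, which we call \emph{hubs}. At the hub $(n,k)$ the actions are as follows.
\begin{itemize}
\item Action 0 starts a path lasting $R_n$ periods. Each period costs 1 if $k>3n/4$ and costs 0 otherwise. The path ends at $(n,k)$ or at $(n+1,k+1)$, each with probability $1/2$.
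\item Action 1 starts a path lasting $r_n$ periods. Each period costs 1, and the path ends at $(n+1,k)$.
\end{itemize}
Each path has its own intermediate states, at which the two actions have the same effect. \emph{Stage $n$} consists of the hubs $(n,k)$ and the intermediate states of their paths. Every stage is finite, and the stage number never decreases.

\begin{lemma}\label{count}
In this MDP, $w\equiv0$, and $w^\sigma(0,0)>0$ for every randomized stationary policy $\sigma$.
\end{lemma}

\begin{proof}
Let $(n,k_n)$ be the hub visited in stage $n$. Consider the policy that chooses action 0 at its first visit to each hub and action 1 at its second visit. The increments of $k_n$ are then independent fair bits, so $k_n/n\to1/2$ a.s. Hence only finitely many paths of action 0 have a positive cost. If the last completed path of action 0 belongs to stage $n$, then the elapsed time is at least $R_n$, while the cost incurred by action 1 is at most $\sum_{j\le n}r_j=o(R_n)$. So the average cost tends to zero a.s.\ from every initial state. Bounded convergence gives $w\equiv0$.

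Let $\sigma$ choose action 1 at $(n,k)$ with probability $p(n,k)$, and suppose that $w^\sigma(0,0)=0$. Start at $(0,0)$, let $\tau_n$ be the entrance time into stage $n$, and put $p_n=\E p(n,k_n)$. The expected number of uses of action 0 in any stage is at most two. Therefore
\[
\E\tau_n\le\sum_{j<n}(2R_j+r_j)=o(r_n).
\]
The first action in stage $n$ is action 1 with probability $p_n$. Hence $v_{r_n}^\sigma(0,0)\ge r_np_n-\E\tau_n$, and so $p_n\to0$.

A hub with $p(n,k)=p$ is finally left by action 1 with probability $2p/(1+p)\le2p$. The number $n-k_n$ counts the earlier stages that were left in this way. Thus $\E(n-k_n)\le2\sum_{j<n}p_j=o(n)$. Consequently the probability $\eta_n$ that $k_n>3n/4$ and the first action in stage $n$ is action 0 tends to one. But $v_{R_n}^\sigma(0,0)\ge R_n\eta_n-\E\tau_n$, so $w^\sigma(0,0)=1$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{converse}]
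The set $\X$ has infinitely many extreme points. Identify $S$ with a sequence of distinct extreme points converging to a point $s_\infty\in\X\setminus S$, and let $\bar S=S\cup\{s_\infty\}$. Make $s_\infty$ absorbing and cost-free under both actions. Denote the resulting cost and transition probability on $\bar S\times\{0,1\}$ by $c_0$ and $q_0$. The points of $S$ are isolated in $\bar S$, and the stage of $s$ tends to infinity as $s\to s_\infty$. Hence $c_0$ is lower semi-continuous and $q_0$ is weakly continuous.

Let $Z$ be the compact set of all triples $(y,s,j)\in\X\times\bar S\times\{0,1\}$ in which $s$ is a point of $\bar S$ nearest to $y$. Let $\A$ be the compact metrizable space of probability measures on $Z$. Define
\[
A(x)=\Big\{a\in\A:\int_Z y\,da=x\Big\},\qquad c(x,a)=\int_Z c_0(s,j)\,da,\qquad q(\cdot|x,a)=\int_Z q_0(\cdot|s,j)\,da .
\]
The graph $\Gr(A)$ is compact, $c$ is lower semi-continuous, and $q$ is weakly continuous. This proves ({\bf a}). The graph is also convex, and $c$ and $q$ are affine in $a$. This proves ({\bf b}).

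From any $x\in\X$ the system enters $\bar S$ in one step, and there it can reproduce any policy of the countable MDP. Thus $w\equiv0$. If $x\in S$, then the only probability measure on $\X$ with barycenter $x$ is the point mass at $x$. So every $a\in A(x)$ is concentrated on $\{(x,x,0),(x,x,1)\}$. A stationary policy started in $S$, randomized or not, therefore acts as a randomized stationary policy of the countable MDP. By Lemma~\ref{count}, it is not optimal.
\end{proof}

\section{Illustrative Examples}\label{s8}

\begin{example}[Linear and monotone models]
Let $\X$ be any polyhedron, let the dynamics be as in Assumption \as{L}, and let $c$ be convex and inf-compact. Then Assumptions \as{Wu} and \as{C} hold. This includes production, storage, and inventory networks with linear balance equations, joint capacities, lead times, random yields, and arbitrarily distributed demands. The data may also depend on an exogenous finite Markov chain, even a reducible or periodic one. Each state of that chain then gives one cell.

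Assumption \as{C} also covers the recursion $x_{t+1}=(x_t-a_t+\xi_t)^+$ on $\R_+^d$, with a fixed convex action set and an inf-compact convex cost that is nondecreasing in $x$. Here $\C$ consists of the nonnegative lower semi-continuous functions that are convex and nondecreasing. In all these models, Theorem~\ref{main} applies whenever Assumption \as{S} holds.
\end{example}

\begin{example}[Mean-field control with common noise]
Agents move in a finite set $I$ and choose controls from a finite set $U$. The state $x$ is a probability vector on $I$, and an action is a probability vector $a$ on $I\times U$ with first marginal $x$. Given the common noise $\xi$, the next state is
\[
x'(j)=\sum_{i,u}p(j|i,u,\xi)\,a(i,u),
\]
where $p$ is a transition probability that does not depend on $x$. Assumption \as{L} holds.

Suppose that, from each point mass, some policy reaches a distribution with full support with positive probability. Every trap contains a vertex of the simplex $\X$, so $\X$ is the only trap. By Theorem~\ref{holder}, Assumption \as{B} holds and a stationary optimal policy exists for every H\"older cost $c(x,a)$. No contraction is needed. The models in \cite{Bau,BK} are more general in other respects; in particular, they allow $p$ to depend on $x$.
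\end{example}

\begin{example}[Divergent relative values]\label{cake}
Let $\X=[0,1]$, $A(x)=[0,x]$, $x_{t+1}=x_t-a_t$, and $c(x,a)=1-\sqrt a$. Then $w\equiv1$, and Corollary~\ref{bounded} applies. By the Cauchy--Schwarz inequality,
\[
v_\alpha(x)=\frac1{1-\alpha}-\sqrt{\frac x{1-\alpha^2}} .
\]
Thus $u_\alpha(0)\to\infty$, and the boundedness condition of \cite{FKZ} fails. A real-valued solution of the optimality \emph{equation} would satisfy $u(1)\le u(0)-\sqrt n$ for every $n$, as one sees by using the action $1/n$ for $n$ periods. So the inequality in Theorem~\ref{main}({\bf c}) cannot be replaced by an equation.
\end{example}

\begin{example}[A condition on traps is needed for nonconvex costs]
Let $\X=\{(p,s,y):0\le p\le1,\ s,y\ge0,\ s+y\le1\}$. An action $a$ is available if $|a|\le s$ and $0\le p+a\le1$. It costs $p\sqrt s$ and leads to $(p+a,s+y\xi,0)$, where $\sqrt\xi$ is uniform on $(0,1)$. All assumptions of Theorem~\ref{holder} hold except the one on traps, and $w\equiv0$.

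By Lemma~\ref{reflect}, a solution $u$ of (\ref{acoi}) would dominate the minimal total cost. Hence $u(1,s,0)\ge\sqrt s\sum_{t\ge0}(1-ts)^+\ge1/(2\sqrt s)$ for $s>0$. Then $u(1,0,1)\ge\E u(1,\xi,0)=\infty$, so (\ref{acoi}) has no solution.
\end{example}

\begin{example}[Attainment is not automatic in Theorem~\ref{multi}]
This is a convex version of the finite-state examples in \cite{Ba,Ch}. Let $\X=\{(p,s):p,s\ge0,\ p+s\le1\}$. An action is a pair $(a,e)$ with $0\le a\le p$ and $a^2\le e\le a$. It costs $p+s$ and leads to $(p-a,s+e)$. The coordinate $s$ never decreases, and removing $p$ in $n$ equal parts can be done while increasing $s$ by only $p^2/n$. Hence $w(p,s)=s$ is affine. No policy attains this value if $p>0$, since every decrease of $p$ increases $s$.
\end{example}

\appendix
\section{Proof of Lemma~\ref{inv}}\label{app}

Let $\mu_n=\sum_t\beta_{n,t}P_{y_n}^{\pi_n}((x_t,a_t)\in\cdot)$. Since $\int c\,d\mu_n\to\ell$ and $c$ is inf-compact, these measures are tight on $\Gr(A)$. Along a subsequence they converge weakly to a probability measure $\mu$ on $\Gr(A)$, and $\int c\,d\mu\le\ell$ by lower semi-continuity. Their state marginals $\nu_n$ converge to the state marginal $\nu$ of $\mu$.

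The weights are nonincreasing in $t$. Summation by parts therefore gives, for every bounded continuous $f$,
\[
\Big|\int\big(f(x)-qf(x,a)\big)\,d\mu_n\Big|\le2\beta_{n,0}\sup|f|\to0 .
\]
The integrand is bounded and continuous, so its integral with respect to $\mu$ is zero. Write $\mu(dx,da)=\nu(dx)\sigma(da|x)$. After modifying $\sigma$ on a $\nu$-null set by means of a stationary policy, we may regard it as a randomized stationary policy. The measure $\nu$ is invariant for the corresponding Markov chain.

By the individual ergodic theorem for Markov chains \cite[Theorem 2.3.4]{HLL}, $v_N^\sigma/N$ converges $\nu$-a.e.\ to a Borel function $c^*\ge0$ with $\int c^*d\nu=\int c\,d\mu\le\ell$. Clearly $w\le w^\sigma=c^*$ $\nu$-a.e. This proves the first assertion, and it shows that $w^*\le\ell$.

Let $w^*<\infty$. Choose $\alpha_n\uparrow1$ realizing $\underline w$, minimizers $y_n$ of $v_{\alpha_n}$, and discount-optimal policies $\pi_n$. Then $w^*\le\underline w$, and (F3) gives $\underline w=\overline w=w^*$. Finally, if $\liminf_Nv_N(x)/N$ is finite, take $y_n=x$ and optimal policies for horizons realizing this lower limit. This shows that the lower limit is at least $w^*$. \qed

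\end{document}
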